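\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Zeno-free switching control of underactuated multi-channel systems with a competitive number of switches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies tracking for second-order systems in which a few agents apply bounded, nonnegative inputs and must switch among input channels. Lee, Dimarogonas and Kim obtained exponential convergence when the input bound is large, but did not bound the number of switches or exclude their accumulation. We assume positively spanning channels, an invertible input gain, and locally Lipschitz dynamics with uniform bounds along the reference. The input bound need only exceed a threshold determined by the reference, which is sharp for constant and periodic references. On any compact set of initial errors from which tracking is possible at all, we construct an event-triggered controller with any prescribed exponential rate and no Zeno behavior. Its number of switches is at most a constant times that of any control, including one that knows the future, up to a constant factor in accuracy and an additive term affine in time. For deterministic controllers without preview, this constant must in the worst case be exponential in the number of channels. At an unloaded set point, the controller has a uniform dwell time and tolerates a fixed, sufficiently small switching delay, without a quasi-static assumption.
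\end{abstract}

\section{Introduction}

A small team of robots can move a large object by pushing it from changing contact points. The team cannot produce every wrench at once, so the assignment of robots to contacts becomes a control input. Each reassignment takes time, during which the object drifts. A controller for such a task must therefore be judged by how often it switches, as well as by whether it converges.

Lee, Dimarogonas and Kim \cite{ldk} model this task as a nonlinear multi-channel system. Their controller solves a mixed integer linear program (MILP) at events and a quadratic program between them. Their main result \cite[Thm.~3]{ldk} gives exponential decay of a Lyapunov function when the input bound exceeds a quantity that grows with the initial error and does not improve with the number of agents. The event times are shown to increase strictly, but they are not shown to diverge. Switching delays are treated only for first-order, quasi-static dynamics, and frequent switching in the second-order case is identified as a limitation.

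Several other methods restrict the set of active inputs. The authors of \cite{maheshwari} show that round-robin scheduling with growing frequency preserves the basin of an equilibrium, provided that the inputs are amplified. Sum-up rounding \cite{sager} gives practical stability in predictive control \cite{makarow}, and practical stability under a dwell time is known for switched affine systems \cite{cinto}. One-directional actuators have been treated by simplex sliding modes \cite{bartolini}. Funnel control \cite{ilchmann} has bang-bang \cite{liberzon} and event-triggered \cite{schaa} versions with positive inter-event times. These works do not compare the number of switches with the least possible number for the given reference. Switching has been minimized for specific models, such as spacecraft pointing \cite{leomanni}.

Comparison with the best decisions in hindsight is the subject of competitive analysis \cite{sleator}. It has been applied to quadratic control costs \cite{goel} and, closer to our purpose, to handovers between sensors that follow a moving object \cite{eppstein}. We borrow the phase argument of this literature: once every choice has failed, the offline solution must have switched too. In a control system, however, an assignment may fail because of an inherited error or badly chosen input magnitudes. Our main task is to design a feedback for which a quick failure proves that \emph{no} input on that assignment could have tracked accurately.

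Under the assumptions of Section~\ref{sec:problem}, the contributions are as follows.
\begin{itemize}
\item For any input bound above a threshold $u_*$, we obtain Zeno-free exponential tracking on every compact set of initial errors from which tracking is possible (Theorem~\ref{thm:main}). The input condition of \cite{ldk} implies ours (Proposition~\ref{prop:domain}).
\item The same controller is competitive in the number of switches, up to a constant factor in accuracy and an additive term affine in time (Theorem~\ref{thm:main}). In an example it switches $O(t)$ times by time $t$, whereas the controller of \cite{ldk} switches at least exponentially often.
\item The threshold $u_*$ cannot be lowered for constant or periodic references (Theorem~\ref{thm:necessary}). For deterministic controllers without preview, the competitive factor must in the worst case grow exponentially with the number of channels (Theorem~\ref{thm:online}).
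\item For rest-to-rest manipulation of a free-floating object, exponential convergence is possible with any positive input bound and any bounded switching delay, at a rate that depends on these bounds (Theorem~\ref{thm:free}).
\end{itemize}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:control} contains the controller, its analysis and the lower bounds. Section~\ref{sec:application} treats manipulation with switching delays, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notations and preliminaries}

Norms are Euclidean or induced, and $\Bl$ is the closed unit ball. We write $[m]=\{1,\dots,m\}$, $s_+=\max\{s,0\}$ and $\sat(s)=\min\{s_+,1\}$. The stack of two vectors is $[a;b]$, and $\lambda_M$ denotes the largest eigenvalue. Relations involving derivatives or measurable inputs hold almost everywhere.

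\begin{definition}
For a given $\alpha>0$, an \emph{envelope} is a Lipschitz function $E:[0,\infty)\to(0,\infty)$ with $-\alpha E\le\dot E\le0$.
\end{definition}

\subsection{System model}

As in \cite{ldk}, the configuration $q\in\R^n$ obeys
\begin{equation}\label{eq:plant}
\ddot q=f(q,\dot q)+G(q,\dot q)p,\qquad p=\sum_{i=1}^m b_i\delta_iu_i,\qquad 0\le u_i\le u_u .
\end{equation}
The assignment $\delta$ belongs to $\cA=\{\delta\in\{0,1\}^m:\sum_i\delta_i=n_a\}$, where $n_a\in[m]$ is the number of agents. An \emph{admissible motion} is a solution of \eqref{eq:plant} with $u$ measurable and $\delta$ right-continuous with finitely many switches on bounded intervals. For a reference $q_d$, the error is $x=[q_d-q;\dot q_d-\dot q]$, and $x_0=x(0)$. We write $f_d,G_d$ for $f,G$ evaluated at $(q_d,\dot q_d)$.

\begin{assumption}\label{as:span}
The vectors $b_i$ are nonzero and positively span $\R^n$.
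\end{assumption}
\begin{assumption}\label{as:lip}
The maps $f$ and $G$ are locally Lipschitz, and $G$ is everywhere invertible.
\end{assumption}
\begin{assumption}\label{as:ref}
The reference is $C^2$, and $G_d$, $G_d^{-1}$, $\dot G_d$ are bounded. For some $\varrho>0$, the maps $f$ and $G$ are Lipschitz on the ball of radius $\varrho$ about $(q_d(t),\dot q_d(t))$, uniformly in $t$.
\end{assumption}

Assumption~\ref{as:ref} follows from Assumption~\ref{as:lip} for any $C^2$ reference with $q_d,\dot q_d,\ddot q_d$ bounded. The bounds on $G_d$ and $\dot G_d$ are not assumed in \cite{ldk}; Remark~\ref{rem:growth} shows what remains true without them.

Let $\cU_\delta$ be the convex set of wrenches $p$ available under $\delta$, and put
\[
\cU=\bigcup_{\delta\in\cA}\cU_\delta,\qquad \cP=\conv\cU .
\]
The support function of $\cU_\delta$ is $\phi_\delta(s)=u_u\sum_i\delta_i(b_i^\top s)_+$, and that of $\cP$ is $\phi=\max_\delta\phi_\delta$. Define
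\[
d=\min_{\|s\|=1}\phi(s)/u_u,\qquad d_1=\min_{\|s\|=1}\max_i b_i^\top s,\qquad M=u_un_a\max_i\|b_i\| .
\]
Assumption~\ref{as:span} gives $d\ge d_1>0$ \cite[Lem.~1]{ldk}, and $du_u\Bl\subset\cP\subset M\Bl$. Let $\gamma(w)$ be the least value of the input bound for which $w\in\cP$. This function is sublinear, and $\gamma(w)\le\|w\|/d$. The \emph{load} and the \emph{threshold} are
\[
w_d=G_d^{-1}(\ddot q_d-f_d),\qquad u_*=\sup_{t\ge0}\gamma(w_d(t)).
\]

The \emph{simplified system} is \eqref{eq:plant} with an arbitrary measurable input $p(t)\in\cP$. Let $\cD$ be the set of $x_0$ from which some solution of the simplified system has $x(t)\to0$. No admissible motion that starts outside $\cD$ converges.

\begin{problem}
Given a compact set $\cK\subset\cD$, an initial error $x_0\in\cK$ and an envelope $E$ with $E(0)\ge\|x_0\|$, keep $\|x\|$ below a fixed multiple of $E$ with as few switches as possible.
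\end{problem}

To compare with \cite{ldk}, take symmetric $K_q,K_v>\frac12I$ and put $e_q=q_d-q$, $e_v=\dot e_q+K_qe_q$ and $V=\frac12(\|e_q\|^2+\|e_v\|^2)$. Let $V_0>0$. Suppose that $\|\ddot q_d\|\le h_a$, and that $\|f\|\le h_b$ and $\|G^{-1}\|\le1/\sigma$ whenever $V\le V_0$. With all norms taken to be Euclidean, the condition of \cite[Thm.~3]{ldk} is
\begin{equation}\label{eq:old}
u_u\ge\frac{h_a+h_b+\big(\lambda_M(K_q+K_v)+\lambda_M(K_q^2)\big)\sqrt{2V_0}}{d_1\sigma}.
\end{equation}

\begin{proposition}\label{prop:domain}
Let Assumptions~\ref{as:span} and \ref{as:lip} hold, and let $q_d\in C^2$.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:old} holds, even with $d$ in place of $d_1$, then $u_u>u_*$ and $\{V\le V_0\}\subset\cD$.
\item If $G^{-1}$ is bounded and $u_u>\sup_{t,q,v}\gamma\big(G(q,v)^{-1}(\ddot q_d(t)-f(q,v))\big)$, then $u_u>u_*$ and $\cD=\R^{2n}$.
\end{enumerate}
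\end{proposition}
\begin{proof}
(i) We have $u_*\le(h_a+h_b)/(d\sigma)<u_u$. The backstepping input of \cite{ldk},
\[
p=G^{-1}\big(\ddot q_d-f+(K_q+K_v)e_v-K_q^2e_q\big),
\]
gives $\dot e_q=-K_qe_q+e_v$ and $\dot e_v=-K_ve_v$, so $V$ decreases to zero. On $\{V\le V_0\}$ it satisfies $\|p\|\le du_u$, and hence $p\in\cP$.

(ii) Clearly $u_u>u_*$. Let $z$ be the cubic on $[0,T]$ that takes $[z;\dot z]$ from $x_0$ to $0$, extended by zero. Then $\sup\|\ddot z\|=O(1/T)$. The path $q_d-z$ needs the input $G^{-1}(\ddot q_d-f)-G^{-1}\ddot z$, which lies in $\cP$ for large $T$.
\end{proof}

\section{Event-Triggered Switching Control}\label{sec:control}

We first choose a solution of the simplified system, called the guide, that joins the initial state to the reference. The switching controller keeps the plant in a tube around the guide. It tries the assignments one after another, and it restores a small error between two trials. Until Section~\ref{sec:lower}, Assumptions~\ref{as:span}--\ref{as:ref} hold, $u_u>u_*$, and we fix $\alpha>0$ and a compact set $\cK\subset\cD$.

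\subsection{Guide trajectory for a simplified system}

For a path $q_r$ with locally Lipschitz derivative, define $f_r,G_r,w_r$ as for $q_d$, and let $x_r=[q_d-q_r;\dot q_d-\dot q_r]$.

\begin{lemma}\label{lem:guide}
The set $\cD$ is an open neighborhood of the origin. There are $T,Z,\eta>0$ such that every $x_0\in\cK$ has a guide $q_r$ with $x_r(0)=x_0$, with $q_r=q_d$ on $[T,\infty)$, and with
\begin{equation}\label{eq:guide}
w_r(t)+2\eta\Bl\subset\cP,\qquad \|x_r(t)\|,\ \|w_r(t)-w_d(t)\|\le Z\|x_0\|e^{-\alpha t}.
\end{equation}
\end{lemma}
\begin{proof}
With $\eta_0=d(u_u-u_*)/2$, we have $w_d+2\eta_0\Bl\subset\cP$. Given a time $s$ and an error $\bar x$, let $z$ be the cubic on $[s,s+1]$ that takes $[z;\dot z]$ from $\bar x$ to $0$, extended by zero. For $q_r=q_d-z$,
\[
G_r(w_r-w_d)=-\ddot z+f_d-f_r+(G_d-G_r)w_d .
\]
Since $G_d^{-1}$ is bounded and $G$ is uniformly Lipschitz near the reference, $G_r^{-1}$ is uniformly bounded for small $\bar x$. Hence there are $\varrho_0,Z_0>0$, independent of $s$, such that $\|\bar x\|\le\varrho_0$ implies
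\[
\|x_r\|,\ \|w_r-w_d\|\le Z_0\|\bar x\|\le\eta_0\quad\text{on }[s,\infty).
\]
Taking $s=0$ gives guides for all $\|x_0\|\le\varrho_0$, so this ball lies in $\cD$.

Now take any point of $\cD$, an input $p$ that makes its error converge, and a time $s$ with $\|x(s)\|<\varrho_0$. By continuous dependence, there are $\theta\in(0,1)$ and a neighborhood of this point from which the input $\theta p$ gives uniformly bounded solutions on $[0,s]$ with $\|x(s)\|<\varrho_0$. By convexity, $\theta p+(1-\theta)du_u\Bl\subset\cP$. Continue these solutions by the cubic above. This shows that $\cD$ is open.

Finitely many such neighborhoods cover $\cK\cap\{\|x_0\|\ge\varrho_0\}$. They give a common $T$, a common $\eta$, and common bounds on $x_r$ and $w_r-w_d$. These bounds have the form \eqref{eq:guide}, because $\|x_0\|\ge\varrho_0$ and both quantities vanish after $T$.
\end{proof}

\begin{remark}\label{rem:preview}
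In general, finding a guide requires the model and a finite preview of the reference. No preview is needed for small $x_0$ or on the sets given by Proposition~\ref{prop:domain}. There, $q_d-q_r$ can be taken to be a cubic, or a solution of the linear backstepping error equations followed by a cubic. The backstepping input has a strict margin because $\|e_q\|$ and $\|e_v\|$ cannot both be close to $\sqrt{2V_0}$.
\end{remark}

For a solution $q$ of the simplified system, let $\tilde q=q_r-q$ and $\lambda=\alpha+1$, and define
\begin{equation}\label{eq:y}
y=G_r^{-1}(\dot{\tilde q}+\lambda\tilde q).
\end{equation}
Differentiation gives
\begin{equation}\label{eq:ydot}
\dot y=w_r-p+g,\qquad g=G_r^{-1}\big(f_r-f+(G_r-G)p+\lambda\dot{\tilde q}-\dot G_ry\big).
\end{equation}

\begin{lemma}\label{lem:error}
There is $L\ge1$, common to all the guides, with the following properties.
\begin{enumerate}[label=(\roman*)]
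\item If $\|x-x_r\|\le\varrho$, then $\|y\|,\|g\|\le L\|x-x_r\|$.
\item If $\tilde q(0)=0$ and $\|y\|\le\epsilon$ on $[0,t]$ for an envelope $\epsilon$, then $\|x(t)-x_r(t)\|\le L\epsilon(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $[0,T]$ the guides and their first two derivatives are uniformly bounded, and afterwards they equal $q_d$. The bounds of Assumption~\ref{as:ref} therefore hold uniformly along all guides. Since $x-x_r=[\tilde q;\dot{\tilde q}]$ and $\|p\|\le M$, (i) follows.

For (ii), let $\bar G$ bound $\|G_r\|$. From $\dot{\tilde q}=-\lambda\tilde q+G_ry$ and $\epsilon(s)\le e^{\alpha(t-s)}\epsilon(t)$ for $s\le t$, we get $\|\tilde q(t)\|\le\bar G\epsilon(t)$. Then $\|\dot{\tilde q}(t)\|\le(1+\lambda)\bar G\epsilon(t)$.
\end{proof}

\subsection{Switching controller and event-triggering condition}

Put $\hat b_i=b_i/\|b_i\|$. The next lemma will let us compare the feedback with an unknown input on the same channels. It says that a vector stays bounded if each channel pushes it in the correct direction whenever its component along that channel is large. It is a continuous-time form of the perceptron boundedness theorem \cite{block}. The proof adapts a Lyapunov function from the theory of polyhedral hysteresis operators \cite{krejci}; see also \cite{kv}.

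\begin{lemma}\label{lem:sign}
There is $\Lambda>0$, depending only on the $\hat b_i$, with the following property. Let $\tau>0$, and let $\dot\zeta=-\sum_ia_i(t)\hat b_i$ on $[s,t]$ with $a_i$ bounded and measurable. Suppose that $a_i\hat b_i^\top\zeta\ge0$ whenever $|\hat b_i^\top\zeta|\ge\tau$. Then $\|\zeta(t)\|\le\|\zeta(s)\|+\Lambda\tau$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Let $\nu=\eta/M\in(0,1]$, and choose the constants in the following order:
\begin{equation}\label{eq:const}
\begin{gathered}
\mu=\frac{\nu^2}{200},\qquad r_j=\tfrac12(1-2\mu)^j,\qquad R=\Big\lceil\frac{\ln(4\Lambda+6)}{2\mu}\Big\rceil,\qquad \kappa=\nu r_R,\qquad \Gamma=\frac{4L(1+Z)}{r_R},\\
L_1=L^2+\alpha+1,\qquad \bar\epsilon=\frac{\min\{\varrho,\eta\}}{L_1},\qquad L_2=L_1+1+\frac M{\bar\epsilon},\qquad c=\frac{\mu r_R}{L_2}.
\end{gathered}
\end{equation}
The choice of $R$ ensures that
\begin{equation}\label{eq:R}
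(4\Lambda+6)r_R<r_0 .
\end{equation}
Given an envelope $E$, define the tube radius and the normalized error by
\[
\epsilon=\min\{\bar\epsilon,\Gamma E\},\qquad \xi=y/\epsilon .
\]
Then $\epsilon$ is an envelope, and $\xi(0)=0$.

The events $0=t_0<t_1<\cdots$ divide time into \emph{stages}, on each of which $\delta$ is constant. Stage $k$ begins with a delay $\Delta_k\ge0$, during which the agents relocate and $u=0$. For the rest of the stage,
\begin{equation}\label{eq:u}
u_i=\delta_i\,u_u\sat(\hat b_i^\top\xi/\kappa).
\end{equation}
There are two kinds of stage, and the first stage is a trial.
\begin{itemize}
\item A \emph{trial} uses the next assignment in a fixed cyclic ordering of $\cA$. It ends when $\|\xi\|$ reaches $r_0$, and it is followed by recovery $0$.
\item \emph{Recovery $j$}, for $0\le j<R$, starts with $\|\xi(t_k)\|=r_j$. It uses the $n_a$ channels with the largest values of $b_i^\top\xi(t_k)$, with ties broken by index. It ends at the first time when $\|\xi\|$, having dropped to $r_{j+2}$, rises again to $r_{j+1}$. It is followed by recovery $j+1$, or by a trial if $j=R-1$.
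\end{itemize}
A stage may last forever. The choice made in a recovery is the steepest-descent choice that also underlies the MILP of \cite{ldk}. Once the guide and the constants are fixed, the controller needs only sorting and saturation, and it evaluates neither $f$ nor $\ddot q_d$.

\subsection{Stability and switching analysis}

Let $N[a,b]$ be the number of events in $[a,b]$, which bounds the number of switches. Put
\[
\psi(t)=1+\frac{\|w_d(t)\|}{E(t)},\qquad C=Z+L\Gamma,\qquad H=(R+1)\binom m{n_a}.
\]
The constants $C,c,H$ do not depend on $x_0\in\cK$ or on $E$. The factor $H$ depends only on the $b_i$, on $n_a$ and on the relative margin $\nu$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:span}--\ref{as:ref} hold, let $u_u>u_*$ and $\alpha>0$, and let $\cK\subset\cD$ be compact. Take any $x_0\in\cK$, any envelope $E$ with $E(0)\ge\|x_0\|$, and any delays, possibly zero, such that
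\begin{equation}\label{eq:delay}
\int_{t_k}^{t_k+\Delta_k}\psi\,dt\le c .
\end{equation}
Then the closed loop defines an admissible motion on $[0,\infty)$ with the following properties.
\begin{enumerate}[label=S\arabic*)]
\item Every stage that ends outlasts its delay and satisfies $\int_{t_k+\Delta_k}^{t_{k+1}}\psi\,dt\ge2c$. In particular, events do not accumulate.
\item $\|x(t)\|\le CE(t)$ for all $t\ge0$. For $x_0\ne0$, the choice $E=\|x_0\|e^{-\alpha t}$ gives $\|x(t)\|\le C\|x_0\|e^{-\alpha t}$.
\item Suppose that some admissible motion on an interval $[a,b]$, with any initial state, has error $\|x^*\|\le E$ there and makes $N^*$ switches. Then
\begin{equation}\label{eq:competitive}
N[a,b]\le H\Big(N^*+2+\frac{b-a}{c}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

The motion in S3 may be planned with full knowledge of the reference, and it is not subject to delays.

\begin{proof}
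Steps 1--3 show that $\xi$ stays in the unit ball and give S1 and S2. Step 4 shows that a trial cannot end quickly if it uses the assignment of the comparison motion. Step 5 counts the events.

\textbf{Step 1: the normalized dynamics.} Within a stage the feedback is locally Lipschitz in the state, so solutions exist locally and are unique. Let $[0,t^\dagger)$ be the largest interval on which the solution exists, has locally finitely many events, and satisfies $\|\xi\|<1$. On this interval Lemma~\ref{lem:error} gives $\|x-x_r\|\le L\epsilon\le\varrho$ and $\|g\|\le L^2\epsilon$. By \eqref{eq:ydot},
\[
\epsilon\dot\xi=\omega-p,\qquad \omega=w_r+g-\dot\epsilon\,\xi,\qquad \|\omega-w_r\|\le L_1\epsilon\le\eta .
\]
Together with \eqref{eq:guide}, this yields
\begin{equation}\label{eq:margin}
\omega+\eta\Bl\subset\cP .
\end{equation}
Since $\|x_0\|e^{-\alpha t}\le E(t)$, we have $\|x_r\|,\|w_r-w_d\|\le ZE$. Where $\epsilon=\Gamma E$, it follows that $\|w_r\|/\epsilon\le\psi$, because $\Gamma\ge1+Z$. Where $\epsilon=\bar\epsilon$, we have $\|w_r\|/\epsilon\le M/\bar\epsilon$. Thus
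\begin{equation}\label{eq:omega}
\|\omega\|/\epsilon\le L_2\psi\ \text{ everywhere},\qquad \|\omega\|/\epsilon\le L_2\ \text{ where }\epsilon=\bar\epsilon .
\end{equation}
By \eqref{eq:delay}, $\xi$ moves by at most $L_2c=\mu r_R$ during a delay.

For every real $s$ we have $s\sat(s/\kappa)\ge\max\{0,s_+-\kappa/4\}$. Therefore
\begin{equation}\label{eq:power}
\xi^\top p\ge0\ \text{ always},\qquad \xi^\top p\ge\phi_\delta(\xi)-\kappa M/4\ \text{ outside the delays}.
\end{equation}

\textbf{Step 2: a recovery does not overshoot.} Let stage $k$ be recovery $j$, and write $r=r_j$ and $\xi_k=\xi(t_k)$. The chosen assignment satisfies $\phi_\delta(\xi_k)=\phi(\xi_k)$. By \eqref{eq:margin}, $\phi_\delta(\xi_k)\ge\xi_k^\top\omega(t)+\eta r$ throughout the stage.

Let $\mathcal N$ be the ball of radius $\nu r/8$ about $\xi_k$. Both $\phi_\delta$ and $s\mapsto s^\top\omega$ are $M$-Lipschitz, and $\kappa M\le\eta r$. After the delay, and as long as $\xi\in\mathcal N$, \eqref{eq:power} gives
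\[
\xi^\top(\omega-p)\le-\eta r+2M\frac{\nu r}8+\frac{\kappa M}4\le-\frac{\eta r}2 .
\]
Since $\epsilon\|\dot\xi\|\le2M$, we obtain
\begin{equation}\label{eq:descent}
\frac d{dt}\|\xi\|^2\le-\frac{\eta r}\epsilon\le-\frac{\nu r}2\|\dot\xi\| .
\end{equation}
At the end of the delay, $\|\xi-\xi_k\|\le\mu r$. To reach the boundary of $\mathcal N$, $\xi$ must then travel at least $(\nu/8-\mu)r$. On first arrival it would satisfy
\[
\|\xi\|^2\le\Big((1+\mu)^2-\frac{\nu^2}{16}+\frac{\nu\mu}2\Big)r^2\le(1-9\mu)r^2<(1-2\mu)^4r^2=r_{j+2}^2 .
\]
So $\xi$ cannot leave $\mathcal N$ before $\|\xi\|$ drops to $r_{j+2}$, and \eqref{eq:descent} applies from the end of the delay until that time. From then on, $\|\xi\|\le r_{j+1}$ until the stage ends. Hence $\|\xi\|\le(1+\mu)r_j$ throughout the stage.

\textbf{Step 3: proof of S1 and S2.} During the delay of recovery $j$ we have $\|\xi\|\ge(1-\mu)r_j>r_{j+1}$. If this recovery ends, then after its delay $\|\xi\|$ rises by $r_{j+1}-r_{j+2}\ge2\mu r_R$. A trial starts with $\|\xi\|\le r_R$. If it ends, then after its delay $\|\xi\|$ rises from at most $(1+\mu)r_R$ to $r_0$, which by \eqref{eq:R} is again a rise of at least $2\mu r_R$. By \eqref{eq:power}, $\frac d{dt}\|\xi\|\le\|\omega\|/\epsilon$. Every stage that ends therefore satisfies
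\begin{equation}\label{eq:dwell}
\int_{t_k+\Delta_k}^{t_{k+1}}\frac{\|\omega\|}\epsilon\,dt\ge2\mu r_R=2L_2c .
\end{equation}
With \eqref{eq:omega}, this gives the inequality in S1.

Suppose that $t^\dagger<\infty$. Since $\psi$ is locally bounded, there are finitely many events before $t^\dagger$. Moreover, the state is bounded on $[0,t^\dagger)$, and $\|\xi\|\le(1+\mu)/2<1$ there by Step 2 and the definition of a trial. The solution then extends beyond $t^\dagger$ with the same properties, a contradiction. Thus $t^\dagger=\infty$, and $\|x\|\le\|x_r\|+L\epsilon\le CE$.

\textbf{Step 4: the right trial lasts.} Consider a trial $[t_k,t_{k+1}]\subset[a,b]$ on which $\epsilon=\Gamma E$. Suppose that the comparison motion uses the same assignment $\delta$ on $(t_k,t_{k+1})$. We show that $t_{k+1}-t_k>c$.

Assume otherwise. Let $u^*,p^*$ be the input and wrench of the comparison motion, and define $y^*,g^*$ for it by \eqref{eq:y} and \eqref{eq:ydot}, with the same guide. We have
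\[
\|x^*-x_r\|\le(1+Z)E=\frac{r_R\epsilon}{4L}\le\varrho ,
\]
so $\|y^*\|,\|g^*\|\le r_R\epsilon/4$ by Lemma~\ref{lem:error}(i). Put $s=t_k+\Delta_k$ and $\epsilon_s=\epsilon(s)$, and define
\[
\zeta(t)=y(s)+\int_s^t(p^*-p)\,dt',\qquad t\in[s,t_{k+1}].
\]
Subtracting the two instances of \eqref{eq:ydot} eliminates $w_r$ and gives
\[
y(t)-\zeta(t)=y^*(t)-y^*(s)+\int_s^t(g-g^*)\,dt' .
\]
Since $\|g-g^*\|\le L_1\epsilon_s$ and $L_1c\le r_R/2$, it follows that
\begin{equation}\label{eq:close}
\|y-\zeta\|\le r_R\epsilon_s .
\end{equation}

Now $\dot\zeta=-\sum_ia_i\hat b_i$ with $a_i=\delta_i\|b_i\|(u_i-u_i^*)$. Let $\tau=2r_R\epsilon_s$, and let $\delta_i=1$. If $\hat b_i^\top\zeta\ge\tau$, then $\hat b_i^\top y\ge r_R\epsilon_s\ge\kappa\epsilon$ by \eqref{eq:close}. In this case $u_i=u_u$ and $a_i\ge0$. If $\hat b_i^\top\zeta\le-\tau$, then $\hat b_i^\top y<0$, so $u_i=0$ and $a_i\le0$. Lemma~\ref{lem:sign} therefore applies.

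As $\|\zeta(s)\|\le(1+\mu)r_R\epsilon_s\le\tau$, we get $\|\zeta\|\le(1+\Lambda)\tau$, and so $\|y\|\le(2\Lambda+3)r_R\epsilon_s$. Finally, $\epsilon_s\le e^{\alpha c}\epsilon(t_{k+1})\le2\epsilon(t_{k+1})$. By \eqref{eq:R},
\[
\|\xi(t_{k+1})\|\le(4\Lambda+6)r_R<r_0,
\]
which contradicts the condition that ends a trial.

\textbf{Step 5: proof of S3.} Cut $[a,b]$ at the $N^*$ switches of the comparison motion and at the points $a+c,a+2c,\dots$. Since $E$ is monotone, one more cut ensures that on each piece either $\epsilon\equiv\bar\epsilon$ or $\epsilon\equiv\Gamma E$. There are at most $N^*+2+(b-a)/c$ closed pieces, each of length at most $c$.

On a piece with $\epsilon\equiv\bar\epsilon$, events are at least $2c$ apart by \eqref{eq:omega} and \eqref{eq:dwell}, so there is at most one. Suppose that a piece with $\epsilon\equiv\Gamma E$ contains $H+1$ events. Then it contains $H$ consecutive complete stages. Exactly $\binom m{n_a}$ of these are trials, and they use every element of $\cA$. One of them uses the assignment of the comparison motion, which contradicts Step 4. Hence every piece contains at most $H$ events, and \eqref{eq:competitive} follows.
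\end{proof}

\begin{remark}\label{rem:growth}
Suppose that, in place of Assumption~\ref{as:ref}, $f$ and $G$ are globally Lipschitz, $q_d\in C^2$, and $\ddot q_d$ and $G_d^{-1}$ are bounded, as in \cite[Thm.~3]{ldk}. Zeno-free exponential tracking then still holds for $\Delta_k=0$. Indeed, Lemma~\ref{lem:guide} does not use the bounds on $G_d$ and $\dot G_d$. These quantities now grow at most polynomially, so Lemma~\ref{lem:error} holds with an increasing polynomial $L(t)$. Take $\epsilon=\min\{\bar\epsilon,E(0)\}e^{-\alpha t}$, with $\bar\epsilon$ so small that $(L(t)^2+\alpha+1)\bar\epsilon e^{-\alpha t}\le\min\{\varrho,\eta\}$ for all $t$. Then \eqref{eq:margin}, Step 2 and the lower bound $2\mu r_R$ in \eqref{eq:dwell} are unchanged. Since $\|\omega\|\le M$, events do not accumulate, and $\|x(t)\|\le(Z+L(t))E(0)e^{-\alpha t}$. We do not claim S3 in this case.
\end{remark}

\subsection{Lower bounds}\label{sec:lower}

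The next result limits every control, whether or not it is generated by a feedback.

\begin{theorem}\label{thm:necessary}
Let Assumptions~\ref{as:span}--\ref{as:ref} hold, and let $w_d$ be uniformly continuous.
\begin{enumerate}[label=(\roman*)]
\item If $u_u<\limsup_{t\to\infty}\gamma(w_d(t))$, then $\cD=\emptyset$. In particular, for a constant or periodic reference, tracking is impossible when $u_u<u_*$.
\item Let $E$ be an envelope that tends to zero. Let an admissible motion satisfy $\|x(t)\|\le E(t)$ and $\dist(w_d(t),\cU_{\delta(t)})\ge\beta>0$ for all $t\ge0$. Then there are $c',C'>0$ such that, for every $t$, it switches at least $c'\int_0^tE(s)^{-1}ds-C'$ times in $[0,t]$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $q_r=q_d$, identity \eqref{eq:ydot} and Lemma~\ref{lem:error}(i) hold without any condition on $u_u$. Let $\varpi$ be the modulus of continuity of $w_d$. Suppose that on $[t,t+\theta]$, with $\theta\le1$, we have $\|x\|\le s\le\varrho$ and $p$ takes values in a closed convex set $Q\subset\cP$. Integrating \eqref{eq:ydot} gives $\|\int_t^{t+\theta}(w_d-p)\|\le3Ls$. The mean of $p$ lies in $Q$, so
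\begin{equation}\label{eq:average}
\dist(w_d(t),Q)\le\varpi(\theta)+3Ls/\theta .
\end{equation}

(i) If $x\to0$, take $Q=\cP$, and let first $t\to\infty$ and then $\theta\to0$. This gives $\dist(w_d(t),\cP)\to0$, and hence $\limsup\gamma(w_d)\le u_u$.

(ii) Put $\theta(t)=6LE(t)/\beta$. Choose $s_0$ such that $\theta(t)\le1$, $E(t)\le\varrho$ and $\varpi(\theta(t))<\beta/2$ for $t\ge s_0$. By \eqref{eq:average} with $Q=\cU_{\delta(t)}$, each interval $(t,t+\theta(t))$ with $t\ge s_0$ contains a switch. The times $s_{j+1}=s_j+\theta(s_j)$ diverge, because $E$ is positive and continuous. Also $\int_{s_j}^{s_{j+1}}E^{-1}\le6Le^\alpha/\beta$. Summing over $j$ proves the claim with $c'=\beta e^{-\alpha}/(6L)$.
\end{proof}

We now turn to the binomial factor in $H$. A deterministic controller is \emph{without preview} if its inputs up to time $t$ depend on the reference only through its restriction to $[0,t]$. The proof below embeds in \eqref{eq:plant} the adversary for service systems with several servers \cite{feuerstein,chiplunkar}.

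\begin{theorem}\label{thm:online}
For every $k\ge1$ there is a system satisfying Assumptions~\ref{as:span} and \ref{as:lip}, with $m=4k+1$, $n_a=3k$ and $u_u=1$, that has the following property. Consider $x_0=0$, zero delays, all constant envelopes, and all $C^2$ references with $u_*\le1/2$. Suppose that a deterministic controller without preview satisfies S2 and S3 in all these cases with common constants $C,c,H$, where $N$ counts its switches. Then
\[
H\ge\binom{2k}k-1 .
\]
\end{theorem}

The controller of Theorem~\ref{thm:main} is of this kind: for the system below, $q_r=q_d$ and all its constants can be chosen independently of the reference.

\begin{proof}
Take $n=2k+1$, with standard basis $\be_0,\dots,\be_{2k}$, and let $f=-q-\dot q$ and $G=I$. The channels are $\be_i$ and $\be_i+\be_0$ for $i\in[2k]$, together with a vector $b_m$ that is a small negative multiple of their sum. They span $\R^n$ linearly, and a combination of them with strictly positive weights vanishes. Hence they span $\R^n$ positively.

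For $S\subset[2k]$ with $|S|=k$, let $\delta^S$ consist of all the channels $\be_i+\be_0$ and the channels $\be_i$ with $i\in S$. There are $K=\binom{2k}k$ such assignments. To each $\delta\in\cA$ we associate a wrench $w^\delta$.
\begin{itemize}
\item If $\delta$ omits some channel $\be_i+\be_0$, let $w^\delta=\frac12(\be_i+\be_0)$. This wrench lies in $\frac12\cU_{\delta^S}$ for every $S$.
\item Otherwise, $\delta$ contains at most $k$ of the channels $\be_i$. Choose $S$ of size $k$ containing their indices, and let
\[
w^\delta=\tfrac12\Big(\sum_{i\in[2k]\setminus S}\be_i+(k-1)\be_0\Big).
\]
This wrench lies in $\frac12\cU_{\delta^{S'}}$ for every $S'\ne S$. To see this, use $\be_i$ for one $i\in S'\setminus S$, and use $\be_i+\be_0$ for the other $i\notin S$.
\end{itemize}
In neither case is $w^\delta$ a nonnegative combination of the channels of $\delta$ other than $b_m$. Indeed, matching the coordinates $1,\dots,2k$ forces coordinate $0$ to equal $0$ in the first case and $k/2$ in the second. These cones are closed and finite in number. For small $b_m$, there is thus $\beta>0$ with $\dist(w^\delta/2,\cU_\delta)\ge\beta$ for all $\delta$.

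Let $E$ be a constant so small that $\theta=5CE/\beta\le1$. Fix an integer $J\ge1$, and construct the reference from $q_d(0)=\dot q_d(0)=0$ over $J(K-1)$ slots of length $\theta$. On the slot $[j\theta,(j+1)\theta]$, prescribe
\[
w_d(t)=\sin^2(\pi t/\theta)\,w^{\delta(j\theta)},
\]
and set $w_d=0$ after the last slot. This is well defined because the controller has no preview. The resulting reference is $C^2$ and has $u_*\le1/2$.

We have $\ddot e_q+\dot e_q+e_q=w_d-p$. By S2, the integral of $w_d-p$ over a slot has norm at most $4CE$. If the controller did not switch inside the slot, this norm would be at least $\theta\beta=5CE$. It therefore switches at least $J(K-1)$ times.

On the other hand, each slot rules out at most one of the assignments $\delta^S$. Any $K-1$ consecutive slots can thus be served exactly by a single assignment, and $q^*=q_d$ is admissible with at most $J-1$ switches. Now S3 gives
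\[
J(K-1)\le H\big(J+1+J(K-1)\theta/c\big).
\]
Letting $E\to0$ and then $J\to\infty$ proves the theorem.
\end{proof}

\section{Application to Cooperative Manipulation}\label{sec:application}

\subsection{Regulation under a constant load}

At a set point the load is a constant wrench $w$, such as the one that balances the weight of the object. The position of $w$ relative to $\cU$ determines the cost of convergence.

\begin{corollary}\label{cor:setpoint}
In Theorem~\ref{thm:main}, let $q_d$ be constant, $x_0\ne0$ and $E=\|x_0\|e^{-\alpha t}$.
\begin{enumerate}[label=(\roman*)]
\item If $w=0$, all delays $\Delta_k\le c$ are allowed, and $t_{k+1}-t_k\ge\Delta_k+2c$.
\item If $w\in\cU$, then $N[0,t]\le H(2+t/c)$.
\item If $w\notin\cU$, then $N[0,t]=O(e^{\alpha t})$, and every admissible motion with $\|x(t)\|=O(e^{-\alpha t})$ switches $\Omega(e^{\alpha t})$ times in $[0,t]$.
\end{enumerate}
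\end{corollary}
\begin{proof}
In case (i), $\psi\equiv1$. In case (ii), apply S3 with $q^*=q_d$ and $N^*=0$. In case (iii), S1 gives $N[0,t]\le1+(2c)^{-1}\int_0^t\psi$. The lower bound follows from Theorem~\ref{thm:necessary}(ii), since $\cU$ is closed.
\end{proof}

\subsection{Noninstantaneous switching with inertia}

Under a persistent load, \eqref{eq:delay} requires the delays to shrink with the envelope. A fixed delay can be accommodated at the price of a proportional residual error.

\begin{corollary}\label{cor:delay}
In Theorem~\ref{thm:main}, let $0<\Delta\le c/2$ and $E=\max\{\|x_0\|e^{-\alpha t},2M\Delta/c\}$. Then all delays $\Delta_k\le\Delta$ are allowed, and
\[
t_{k+1}-t_k\ge\Delta_k+2\Delta,\qquad \limsup_{t\to\infty}\|x(t)\|\le2CM\Delta/c .
\]
\end{corollary}
\begin{proof}
Since $\|w_d\|\le M$, we have $\psi\le1+c/(2\Delta)\le c/\Delta$. Hence \eqref{eq:delay} holds, and the two bounds follow from S1 and S2.
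\end{proof}

For a free-floating object that starts at rest, the delay need not be small. The next result covers the planar free-flyer of \cite{ldk}. It is a second-order counterpart of the quasi-static result \cite[Thm.~4]{ldk}.

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{as:span} and \ref{as:lip} hold, and let $q_d$ be constant. Suppose that $G$ depends only on $q$ and that $f(q,sv)=s^2f(q,v)$ for all $s\ge0$. Take any $n_a\in[m]$, any $u_u,\Delta>0$, and any bounded set of initial states with zero velocity. Then there are a controller and constants $C,s>0$ such that, for all these states and all delays $\Delta_k\le\Delta$,
\[
\|x(t)\|\le C\|x_0\|e^{-st},\qquad t_{k+1}-t_k\ge\Delta_k+2\Delta .
\]
\end{theorem}
\begin{proof}
Here Assumption~\ref{as:ref} holds, and $w_d=0$, so $u_*=0$. If $x_0=0$, apply no input. Otherwise, join the initial configuration to $q_d$ by a $C^2$ path with zero end velocities. Slowing this path down scales the required wrench by the square of the speed, so the wrench eventually lies in $du_u\Bl$. Thus every state of rest belongs to $\cD$.

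Apply Corollary~\ref{cor:setpoint}(i), with $\alpha=1$, to the closure of the given set. Let $s=\min\{1,c/\Delta\}$. In the time $t'=st$, the plant has the form \eqref{eq:plant} with input $u/s^2$, and the delays are at most $s\Delta\le c$. Run the controller in the time $t'$ and multiply its output by $s^2\le1$. In the original time, velocities are multiplied by $s\le1$, and each stage lasts at least $2c/s\ge2\Delta$ after its delay. Both claims follow.
\end{proof}

\section{An Example}\label{sec:example}

This example shows that steepest descent alone is not competitive. Let $n=2$, $n_a=1$, $G=I$ and $q_d=0$. Take the channels $\pm[1;0]$, $\pm[0;1]$ and $b_5=\frac13[1;1]$, and let $f=-b_5$. The load is $w=b_5$, and $\gamma$ is the $\ell_1$ norm, so $u_*=2/3$.

By Proposition~\ref{prop:domain}(ii), Theorem~\ref{thm:main} applies to every compact set of initial errors as soon as $u_u>2/3$. By Theorem~\ref{thm:necessary}(i), no control converges if $u_u<2/3$. In contrast, the right-hand side of \eqref{eq:old} is unbounded in $V_0$.

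Now let $u_u\ge1$ satisfy \eqref{eq:old}, and start the controller of \cite{ldk} on one of the first four channels. Its triggering conditions can hold only when $e_v\ne0$. At an event it selects a channel that maximizes $b_i^\top e_v$ \cite[Claim~1]{ldk}. Since $b_5^\top e_v\le\frac23\|e_v\|_\infty<\|e_v\|_\infty$, it never selects $b_5$. For each of the other channels, $\dist(w,\cU_\delta)\ge1/3$.

That controller enforces $V(t)\le V_0e^{-c_dt}$ for a design constant $c_d>0$. By Theorem~\ref{thm:necessary}(ii), either its events accumulate or it switches $\Omega(e^{c_dt/2})$ times in $[0,t]$. Since $w\in\cU$, the controller of Theorem~\ref{thm:main} with $\alpha=c_d/2$ attains the same rate with $O(t)$ switches.

\section{Conclusion}\label{sec:conclusion}

We gave a Zeno-free event-triggered controller for underactuated multi-channel systems. Under Assumptions~\ref{as:span}--\ref{as:ref} and for $u_u>u_*$, it tracks exponentially on any compact set from which tracking is possible, and its number of switches satisfies the competitive bound \eqref{eq:competitive}.

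Several limitations remain. The controller is initialized from $x_0$ and, unlike that of \cite{ldk}, does not enforce monotone decay of a Lyapunov function. Outside the cases of Remark~\ref{rem:preview}, its guide must be planned. The comparison in S3 loses a constant factor in accuracy, and the constants in \eqref{eq:const} are conservative. We have not settled the case $u_u=u_*$, or whether randomization can avoid the exponential factor of Theorem~\ref{thm:online}.

\section*{Appendix: Proof of Lemma~\ref{lem:sign}}

Let $\mathcal S$ be the finite family of subspaces spanned by subsets of $\{b_1,\dots,b_m\}$, including $\{0\}$. For $S\in\mathcal S$, let $\Pi_S$ be the orthogonal projection onto $S^\perp$. Put
\[
\vartheta=\min\{\|\Pi_S\hat b_i\|:S\in\mathcal S,\ b_i\notin S\}>0 .
\]
Define nonnegative numbers by $\ell_0=0$ and $\ell_{j+1}^2=\ell_j^2+(\ell_j+1)^2/\vartheta^2$, and let $\Lambda=\ell_n$. Consider
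\[
\Phi_S(t)=\|\Pi_S\zeta(t)\|^2+\tau^2\ell_{\dim S}^2,\qquad \Phi=\max_{S\in\mathcal S}\Phi_S .
\]
The function $\Phi$ is Lipschitz, and $\|\zeta\|^2\le\Phi\le\|\zeta\|^2+\Lambda^2\tau^2$. It suffices to prove that $\dot\Phi\le0$ almost everywhere.

Fix a time at which $\Phi$ and $\zeta$ are differentiable and the hypotheses hold, and let $S$ attain the maximum. The function $\Phi-\Phi_S$ has a minimum at this time, so
\[
\dot\Phi=\dot\Phi_S=-2\sum_ia_i\hat b_i^\top\Pi_S\zeta .
\]
The terms with $b_i\in S$ vanish. Let $b_i\notin S$, $j=\dim S$ and $S'=S+\R b_i$. The inequality $\Phi_S\ge\Phi_{\{0\}}$ gives $\|\zeta-\Pi_S\zeta\|\le\tau\ell_j$. The inequality $\Phi_S\ge\Phi_{S'}$ gives
\[
\frac{(\hat b_i^\top\Pi_S\zeta)^2}{\|\Pi_S\hat b_i\|^2}=\|\Pi_S\zeta\|^2-\|\Pi_{S'}\zeta\|^2\ge\frac{\tau^2(\ell_j+1)^2}{\vartheta^2},
\]
and hence $|\hat b_i^\top\Pi_S\zeta|\ge\tau(\ell_j+1)$. It follows that $\hat b_i^\top\zeta$ has the same sign as $\hat b_i^\top\Pi_S\zeta$ and has magnitude at least $\tau$. By hypothesis, $a_i\hat b_i^\top\Pi_S\zeta\ge0$. Thus $\dot\Phi\le0$. \hfill$\square$

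\end{document}
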